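\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\newcommand{\br}[1]{\langle #1\rangle}

\title{Nonparametric Inference for Joint Niche Overlap:\\ Minimax Exponents for Smooth Hypervolumes\\ with Modes, Saddles and Ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ecologists often describe a niche by the highest density regions of a multivariate distribution. The probability that one species falls in such a region of another, averaged over all coverage levels, is a joint index of niche overlap. We determine how accurately it can be estimated. Both densities on $\R^d$ have smoothness $s\ge3$. The one defining the regions is positive, with polynomially bounded logarithmic derivatives and stretched-exponential or lighter tails, and its critical set has codimension at least $q$ in a quantitative sense. The minimax error is then $n^{-\gamma+o(1)}$, where
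\[
\gamma=\min\Bigl\{\frac12,\ \frac{4s}{4s+d},\ \frac{qs}{2s+d}\Bigr\}.
\]
If $d<2s\min(q-1,2)$, our estimator is asymptotically normal at rate $n^{-1/2}$ and yields simultaneous confidence intervals for several species. For nondegenerate critical points ($q=d$) this range is $2\le d<4s$, and the estimator is efficient. The parametric rate cannot be attained uniformly if $d=1$ or $d>4s$.
\end{abstract}

\section{Introduction}
Since Hutchinson (1957), the niche of a species has been pictured as a region in a space of environmental and dietary variables. The extent to which two such regions coincide is used to assess competition. It depends on the joint distribution of the variables: two species can agree along every axis and still occupy very different parts of the space.

Two widely used methods take the niche to be a highest density region. Swanson et al.\ (2015) compute the probability that an individual of one species lies in the region of another, assuming normality. Blonder et al.\ (2018) delineate hypervolumes by kernel estimation, without a sampling theory for their overlap. A separate line of work averages over all coverage levels and obtains an index that admits rank-based inference (Junker et al., 2016; Parkinson et al., 2018; Langthaler et al., 2024). Beck and Harrar (2026) apply this index to each coordinate of a multivariate observation. They leave inference for a joint index, based on depth or hypervolumes, as a problem for future research.

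This paper treats the hypervolume version of that problem. The resulting index is the quality index of Liu and Singh (1993) for likelihood depth (Fraiman and Meloche, 1999). The general limit theorem for quality indices (Zuo and He, 2006) does not cover it, because it requires a depth that can be estimated at rate $n^{-1/2}$. Nor is it a smooth integral functional of the kind studied by Bickel and Ritov (1988), Birg\'e and Massart (1995) and Laurent (1996). Integrals over a single level set or upper contour set are treated by Qiao (2021) and Chen and Gao (2025). They obtain the rate $n^{-s/(2s+1)}$ under sufficient smoothness, provided the gradient does not vanish on the contour. Our index involves every level, so it necessarily passes through critical points and tails.

We find the minimax exponent in every dimension under Assumptions \ref{a1}--\ref{a3} below, which require smoothness $s\ge3$, regular tails and a bound on the set where the density is nearly flat. Two obstructions to the parametric rate appear. One is familiar from quadratic functionals. The other comes from the geometry of the critical set and, to our knowledge, is new. When neither is present, Wald-type inference is valid.

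The estimator starts from Fourier inversion, which writes the index through products of two oscillatory integrals whose phase is the unknown log-density. We estimate each factor by a Taylor expansion with truncated multiscale $U$-statistics, following ideas of Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The additional step is to confine each higher-order term to a neighborhood of the estimated critical set, whose size depends on the frequency. The lower bounds use the mixture method of Birg\'e and Massart (1995) and the moment matching of Lepski et al.\ (1999).

Section \ref{sec:methods} presents the index, the estimator, the main theorems and the inference procedures. Section \ref{sec:ex} gives examples and Section \ref{sec:disc} discusses limitations. Proofs are in the Appendix.

\subsection{Motivating Example}
Suppose that two standardized isotope ratios are bivariate normal in each of two species, with correlation $\kappa$ in the first and $-\kappa$ in the second. All marginals agree. The componentwise index therefore equals $(1/2,1/2)$, its value for identical niches, whatever $\kappa$ is. The joint index \eqref{eq:index} equals
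\[
E\exp\bigl(-\tfrac12X^\top\Sigma_2^{-1}X\bigr)=\Bigl(\frac{\det\Sigma_2}{\det(\Sigma_1+\Sigma_2)}\Bigr)^{1/2}=\tfrac12\sqrt{1-\kappa^2},
\]
where $\Sigma_1,\Sigma_2$ are the covariance matrices and $X\sim N(0,\Sigma_1)$. It tends to zero as $|\kappa|\to1$. In applications such a formula is rarely available. For instance, Beck and Harrar (2026) reject normality for the fish isotope data of Swanson et al.\ (2015).

\section{Statistical Methods}\label{sec:methods}
\subsection{Statistical Model}
Let $X\sim F$ and $Y\sim G$ be independent, with densities $f$ and $g$ on $\R^d$, and suppose that $g(Y)$ has no atoms. The niche region of $G$ with coverage $\alpha$ is $\mathcal N_G(\alpha)=\{x:P(g(Y)>g(x))\le\alpha\}$. The \emph{joint overlap index} is
\begin{equation}\label{eq:index}
\J(F,G)=\int_0^1F(\mathcal N_G(\alpha))\,d\alpha=P\bigl(g(Y)\le g(X)\bigr).
\end{equation}
For normal $G$ the integrand is the overlap of Swanson et al.\ (2015). For $d=1$ and symmetric unimodal $g$, the index is that of Parkinson et al.\ (2018).

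The index is affine invariant and linear in $F$, and $\J(G,G)=1/2$. Like the univariate index, it satisfies $\J(F,G)+\J(G,F)\le1$ when $f(X)$ also has no atoms. Indeed, exchanging $x$ and $y$ in one of the two integrals gives
\[
\J(F,G)+\J(G,F)-1=\iint_{g(y)<g(x),\ f(x)<f(y)}\{f(x)g(y)-f(y)g(x)\}\,dx\,dy\le0 .
\]

For $k\ge2$ species we follow Beck and Harrar (2026) and use a reference distribution $H=\sum_i\lambda_iF_i$, with fixed positive weights summing to one. The parameter is $\theta=(\theta_1,\dots,\theta_k)^\top$, where
\begin{equation}\label{eq:multi}
\theta_i=\J(H,F_i)=\frac{\lambda_i}2+\sum_{i'\ne i}\lambda_{i'}\J(F_{i'},F_i).
\end{equation}
It therefore suffices to treat two independent samples from $F$ and $G$. Their sizes are $n_1,n_2$ and their empirical measures are $\mathbb F,\mathbb G$. We put $n=\min(n_1,n_2)$ and $V=-\log g$.

\subsection{Estimation}\label{sec:est}
The estimator depends on a small $\eps>0$ and on the parameters $s$ and $q$ of Section \ref{sec:asym}. We describe it for $q\ge2$; for $q=1$ a plug-in estimator suffices (Section \ref{app:minimax}). Put
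\[
D=2s+d,\qquad q_*=\min\{q,\ 4,\ 2+\lfloor d/(2s)\rfloor\},\qquad \zeta=\min\{s/D,\ 3/10\}-\eps .
\]
Fix three smooth, compactly supported functions:
\begin{itemize}
\item $\chi\ge0$, supported in $(-1,1)$, with $\sum_{j\in\mathbb Z}\chi(u-j)=1$;
\item $\eta:\R^d\to[0,1]$, equal to one for $|x|\le1$ and to zero for $|x|\ge2$;
\item a kernel $K$, supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$.
\end{itemize}
Write $K_w=w^{-d}K(\cdot/w)$. Split each sample into three equal folds, discarding at most two observations.

\paragraph{Fourier representation.}
Let $j^*=\lceil\frac34\log n\rceil$. A \emph{level} is an integer $j$ with $-\log\log n\le j\le j^*+1$. Its effective sample size, bandwidth and frequency cutoff are
\[
N=N_j=ne^{-j},\qquad b=N^{-1/D},\qquad\Omega_j=N^\zeta .
\]
Let $p=(p_1,p_2)=(f,e^jg)$, so that $V=j-\log p_2$. For $\iota=1,2$ define
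\[
\Phi_\omega(p)=p_\iota\,\chi(-\log p_2)\,e^{i\omega(j-\log p_2)},\qquad
\mu_{\iota,j}(\omega)=\int\Phi_\omega(p(x))\,dx,
\]
with $\Phi_\omega=0$ for $p_2\le0$. The index is the sum of the blocks
\[
\J_{lj}=E\bigl[\chi(V(X)-l)\,\chi(V(Y)-j)\,\mathbf 1\{V(X)\le V(Y)\}\bigr],\qquad l\le j+1 .
\]
If $l,j$ are levels and $n$ is large, then $V(Y)-V(X)<\log n$ on the block. Fourier inversion, justified by Lemma \ref{lem:osc}, gives
\begin{equation}\label{eq:fourier}
\J_{lj}=e^{-j}\int\Gamma(\omega)\,\overline{\mu_{1,l}(\omega)}\,\mu_{2,j}(\omega)\,d\omega,\qquad
\Gamma(\omega)=\frac{1-e^{-i\omega\log n}}{2\pi i\omega}.
\end{equation}

\paragraph{Pilot and linear term.}
Let $\hat p$ be the kernel estimator of $p$ with bandwidth $b$, based on $n/3$ observations from each first fold. Put $\hat V=j-\log\hat p_2$ and $h=p-\hat p$. For $|\omega|\le2\Omega_j$, expand $\mu_{\iota,j}(\omega)$ around $\hat p$ up to order $\lfloor1/\eps\rfloor$. The terms are estimated from the second folds if $\iota=1$ and from the third folds if $\iota=2$. The term of order zero is known. In the linear term we replace $f\,dx$ and $g\,dx$ by the empirical measures of these folds.

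\paragraph{Higher-order terms.}
Write $h=\sum_wh_w$ over $w=b,b/2,b/4,\dots$, where
\[
h_b=K_b*p-\hat p,\qquad h_w=(K_w-K_{2w})*p\quad(w<b).
\]
Discard the scales $w<1/N$. The term of order $r\ge2$ becomes a finite sum of integrals
\begin{equation}\label{eq:term}
\int a_\omega\,h_{w_1}\cdots h_{w_r}\,dx,\qquad w_1\ge\dots\ge w_r .
\end{equation}
Here each $h_{w_i}$ stands for one of its two components, and $a_\omega$ is a constant multiple of an $r$th-order partial derivative of $\Phi_\omega$ at $\hat p$.

Let $W$ be the power of two with $W\le1+|\omega|<2W$. Put $w=w_r$, $\Pi=w_1\cdots w_{r-1}$ and
\[
\sigma=\min\bigl\{1,\max(W^{-1/2},(Ww)^{-1})\bigr\},\qquad M=(\Pi w)^s,\qquad S=N^{-r/2}\Pi^{-d/2}.
\]
The quantity $M$ measures the size of the product in \eqref{eq:term}, and $S$ measures the noise in estimating it. Replace $a_\omega$ by the localized weight
\[
\tilde a_\omega=a_\omega\,\eta\bigl(\nabla\hat V/(N^\eps\sigma)\bigr).
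\]
If $S>\sigma^{q_*/2}M$, estimate the integral by zero. Otherwise estimate it without bias by a $U$-statistic of $n/3$ pairs $(X_i,Y_i)$ from the folds. That is, in each factor $h_{w_i}$ replace $p$ by the point masses $(\delta_X,e^j\delta_Y)$ of one pair, and average over all $r$-tuples of distinct pairs. Adding all terms gives $\hat\mu_{\iota,j}(\omega)$.

\paragraph{The estimator.}
Compute the real part of
\begin{equation}\label{eq:est}
\sum_{j\le j^*}\ \sum_{l\le j+1}e^{-j}\int_{|\omega|\le\Omega_j}\Gamma(\omega)\,\overline{\hat\mu_{1,l}(\omega)}\,\hat\mu_{2,j}(\omega)\,d\omega,
\end{equation}
where both sums run over levels. Average over the three cyclic permutations of the folds and truncate to $[-1,2]$. The result is $\hat\J$.

\subsection{Optimal Rates and Asymptotic Distribution}\label{sec:asym}
Fix a real number $s\ge3$, an integer $q\in\{1,\dots,d\}$ and $L\ge1$. We write $C^s$ for the usual H\"older space, which for integer $s$ means $s$ continuous derivatives.

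\begin{assumption}\label{a1}
$\|f\|_{C^s(\R^d)}\le L$.
\end{assumption}
\begin{assumption}\label{a2}
$g=e^{-V}$, where $V(x)\ge|x|^{1/L}-L$ and the $C^s$ norm of $V$ on the unit ball around $x$ is at most $L(1+|x|)^L$, for all $x$.
\end{assumption}
\begin{assumption}\label{a3}
$\operatorname{vol}\{x:|x|\le R,\ |\nabla V(x)|\le t\}\le LR^Lt^q$ for all $R\ge1$ and $0<t\le1$.
\end{assumption}

Assumption \ref{a3} limits how flat $g$ can be. Nondegenerate modes and saddles satisfy it with $q=d$. A ridge of constant height with nonzero curvature in $q$ transverse directions satisfies it with that $q$. Critical values are allowed to coincide.

Let $\mathcal P$ be the class of pairs of densities satisfying the three assumptions. For $n_1=n_2=n$, let
\[
\mathcal R_n=\inf_T\sup_{(f,g)\in\mathcal P}\bigl(E\,|T-\J(F,G)|^2\bigr)^{1/2},
\]
where the infimum is over all estimators. The main result is the following.

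\begin{theorem}\label{thm:minimax}
Let $L$ be sufficiently large, depending only on $s$ and $d$. Then
\[
\mathcal R_n=n^{-\gamma+o(1)},\qquad \gamma=\min\Bigl\{\frac12,\ \frac{4s}{4s+d},\ \frac{qs}{2s+d}\Bigr\}.
\]
Moreover, $\mathcal R_n$ has exact order $n^{-1/2}$ if
\begin{equation}\label{eq:range}
d<2s\min(q-1,2).
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{app:minimax}.\end{proof}

If \eqref{eq:range} is strictly reversed, then $\gamma<1/2$. The third exponent has a simple interpretation. Heights of $g$ can be resolved only to about $\delta=n^{-s/D}$. Near a ridge of codimension $q$, a set of probability $\delta^{q/2}$ lies within $\delta$ of the ridge height. Two critical sets of nearly equal height thus produce pairs $(X,Y)$, of total probability $\delta^q$, whose order is uncertain.

For $q\ge2$, the variables $V(X)$ and $V(Y)$ have densities $m_F$ and $m_G$ by Lemma \ref{lem:osc}. Define
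\begin{align*}
\phi_F(x)&=P(V(Y)\ge V(x)),\\
\phi_G(y)&=P(V(X)\le V(y))+\frac{f(y)}{g(y)}\,m_G(V(y))-m_F(V(y)).
\end{align*}
The last two terms account for the estimation of the niche regions.

\begin{theorem}\label{thm:linear}
Let $q\ge2$ and $\gamma_0=\min\{11/20,\ 4s/(4s+d),\ q_*s/D\}$. The fourth moments of $\phi_F(X)$ and $\phi_G(Y)$ are bounded on $\mathcal P$. For every sufficiently small $\eps>0$,
\[
\sup_{\mathcal P}\Bigl(E\,\bigl|\hat\J-\J(F,G)-(\mathbb F-F)\phi_F-(\mathbb G-G)\phi_G\bigr|^2\Bigr)^{1/2}\le Cn^{-\gamma_0+9\eps}.
\]
Suppose in addition that \eqref{eq:range} holds and that $n_1/n_2$ has a limit in $(0,\infty)$. Then $\gamma_0>1/2$, and for small $\eps$ the sequence $\sqrt n(\hat\J-\J)$ is asymptotically centered normal. If $g$ has finitely many critical points, all nondegenerate, then $\hat\J$ is also asymptotically efficient.
\end{theorem}
\begin{proof}See Section \ref{app:linear}.\end{proof}

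The estimator does not use $L$. In the range \eqref{eq:range}, it can be run with any lower bounds for $s$ and $q$ that still satisfy $s\ge3$ and \eqref{eq:range}.

\subsection{Hypothesis Testing and Confidence Intervals}
Assume \eqref{eq:range}. If $F=G$, then $\phi_F(X)$ is uniform and $\phi_G=1-\phi_F$. Hence $\hat\J-1/2$ has the Wilcoxon asymptotic variance $(1/n_1+1/n_2)/12$. This is the limit law proposed by Liu and Singh (1993), here for likelihood depth and a bias-corrected statistic.

For $k$ species, let $n_\bullet=\sum_in_i$. Split every sample into $B=\lceil\log n_\bullet\rceil$ equal batches, discarding the remainders. Estimate \eqref{eq:multi} from the $u$th batches by inserting $\hat\J$, and call the result $\hat\theta^{(u)}$. Put
\[
\bar\theta=\frac1B\sum_{u=1}^B\hat\theta^{(u)},\qquad
\hat\Sigma=\frac{n_\bullet}{B(B-1)}\sum_{u=1}^B(\hat\theta^{(u)}-\bar\theta)(\hat\theta^{(u)}-\bar\theta)^\top .
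\]

\begin{corollary}\label{cor}
Suppose that all $k$ densities satisfy Assumptions \ref{a2} and \ref{a3}, that \eqref{eq:range} holds, that $\eps$ is small, and that each $n_i/n_\bullet$ has a positive limit. Then $\sqrt{n_\bullet}(\bar\theta-\theta)\to N_k(0,\Sigma)$ in distribution and $\hat\Sigma\to\Sigma$ in probability, for a matrix $\Sigma$ with positive diagonal. Let $z$ be the two-sided equicoordinate normal $(1-\alpha)$-quantile for the correlation matrix of $\hat\Sigma$. The intervals
\[
\bar\theta_i\pm z\,(\hat\Sigma_{ii}/n_\bullet)^{1/2},\qquad i=1,\dots,k,
\]
have simultaneous coverage tending to $1-\alpha$.
\end{corollary}
\begin{proof}See Section \ref{app:linear}.\end{proof}

Rejecting $H_0:\theta=\frac12\mathbf 1_k$ when some interval excludes $1/2$ therefore gives a test of asymptotic level $\alpha$. The distributions need not be equal under $H_0$.

\section{Examples}\label{sec:ex}
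\begin{example}\textbf{(Multimodal niches)}
A finite mixture of nonsingular normal laws satisfies Assumption \ref{a2}, and $|\nabla V|\to\infty$ at infinity. If its critical points are nondegenerate, then $q=d$. The estimator tuned to $s=3$ is efficient for such densities whenever $2\le d\le11$. For $d=1$, however, $\gamma=s/(2s+1)<1/2$ for every $s$. In the minimax sense, hypervolume overlap is harder to estimate with one niche axis than with two.
\end{example}

\begin{example}\textbf{(A niche with a hole)}
The density proportional to $\exp\{-(x_1^2+x_2^2-1)^2-x_3^2\}$ on $\R^3$ has a circular ridge and one nondegenerate saddle. Here $q=2$, so \eqref{eq:range} holds. Without the third coordinate the ridge has $q=1$, and the exponent of the corresponding class is $s/(2s+2)$. Table \ref{tab} lists further values.
\end{example}

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$d$&$q=1$&$q=2$&$q=3$&$q\ge4$\\
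\midrule
1&$3/7$&--&--&--\\
3&$1/3$&$1/2$&$1/2$&--\\
9&$1/5$&$2/5$&$1/2$&$1/2$\\
18&$1/8$&$1/4$&$3/8$&$2/5$\\
\bottomrule
\end{tabular}
\caption{The minimax exponent $\gamma$ for $s=3$.}\label{tab}
\end{table}

\section{Discussion}\label{sec:disc}
For smooth, light-tailed niches with nondegenerate critical points and $2\le d<4s$, joint overlap can be estimated at the same rate as componentwise overlap. This holds although the densities that define the hypervolumes can only be estimated much more slowly. Theorem \ref{thm:minimax} identifies the polynomial loss caused by further dimensions or by ridges.

Several questions remain open. Outside the range \eqref{eq:range}, including its boundary, we determine the risk only up to a factor $n^{o(1)}$. We do not cover $s<3$, polynomial tails, or a density $g$ that vanishes. The estimator was designed for the asymptotic analysis, and we have not studied its computation or its behavior in small samples.

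\appendix
\section{Proofs}
Constants $C$ depend only on $s,d,L,\eps$ and the fixed smooth functions, and $n$ is large. We write $\br t=1+|t|$, and $A\la B$ means $A\le C(\log n)^CB$. At every level $N\ge n^{1/4}/C$, so powers of $\log n$ are $N^{o(1)}$. We put $\delta=b^s=N^{-s/D}$ and $\rho=N^{-\gamma_0}$.

Assumption \ref{a3} remains true when $q$ is lowered. In Sections \ref{app:prelim}--\ref{app:linear} we write $q$ for $q_*$, except in references to \eqref{eq:range}. Thus
\begin{equation}\label{eq:qd}
q\le4,\qquad d\ge6\ \text{ if } q=3,\qquad d\ge12\ \text{ if }q=4 .
\end{equation}
This reduction loses nothing. If it lowers $q$, then either $q_*=4$ and $q_*s/D\ge4s/(4s+d)$, or $q_*>1+d/(2s)$ and $q_*s/D>1/2$. Hence $\min(\gamma_0,1/2)=\gamma$, and $\gamma_0>1/2$ under \eqref{eq:range}.

\subsection{Oscillatory Integrals and Pilot Estimators}\label{app:prelim}
By Assumption \ref{a2}, $V\ge-L$ and the set $E_j=\{|V-j|\le2\}$ lies in a ball of radius $C\br j^C$. Summing over $j$ gives
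\begin{equation}\label{eq:tail}
G(V\ge v)\le C\br v^Ce^{-v}.
\end{equation}

\begin{lemma}\label{lem:osc}
(a) For fixed $\tilde\chi\in C_c^\infty(\R)$ and $u\in\{1,f,e^jg\}$,
\[
\Bigl|\int u\,\tilde\chi(V-j)\,e^{i\omega V}dx\Bigr|\le C\br j^C\br\omega^{-q/2}\log(2+|\omega|).
\]
(b) Let $q\ge2$ and $W\ge1$. If $c$ is supported in $[-2W,2W]$ and $|\tilde V-V|\le1/W$ on $E_j$, then
\[
\Bigl\|\int c(\omega)e^{i\omega\tilde V}d\omega\Bigr\|_{L^2(E_j)}\le C\br j^C\log(2+W)\,\|c\|_2 .
\]
(c) If $q\ge2$, the image of Lebesgue measure under $V$ has a density $m$ with $\int_j^{j+1}m^5\le C\br j^C$.
\end{lemma}

\begin{proof}
(a) We may assume $|\omega|\ge1$, and we suppress factors $C\br j^C$. Such a factor bounds the volume of the support, the $C^2$ norm of the amplitude and the $C^3$ norm of $V$ there. Insert a smooth dyadic partition of unity in $\nabla V$.

The piece $|\nabla V|\le2|\omega|^{-1/2}$ contributes $|\omega|^{-q/2}$ by Assumption \ref{a3}. On a piece $|\nabla V|\asymp t$ with $|\omega|^{-1/2}\le t\le1$, apply twice the identity
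\begin{equation}\label{eq:ibp}
\int Ae^{i\omega V}dx=-\frac1{i\omega}\int\operatorname{div}\Bigl(A\frac{\nabla V}{|\nabla V|^2}\Bigr)e^{i\omega V}dx .
\end{equation}
Each application gains $(|\omega|t^2)^{-1}$. The piece therefore contributes $t^q(|\omega|t^2)^{-2}\le|\omega|^{-q/2}$, since $q\le4$. The remaining piece, where $|\nabla V|\ge1/2$, contributes $|\omega|^{-2}$. There are $O(\log(2+|\omega|))$ pieces.

(b) First let $\tilde V=V$. Choose $\tilde\chi\ge\mathbf 1_{[-2,2]}$, and let $\mu(\omega)$ be the integral in (a) with $u=1$. The squared norm is at most
\[
\iint c(\omega)\overline{c(\omega')}\mu(\omega-\omega')\,d\omega\,d\omega'\le\|c\|_2^2\int_{-4W}^{4W}|\mu|,
\]
and (a) applies. For general $\tilde V$, expand $e^{i\omega(\tilde V-V)}$ in a power series and apply this bound to each $\omega^rc(\omega)$. This costs a factor $e^2$.

(c) By (a), $\|\mu\|_{5/4}\le C\br j^C$. Apply the Hausdorff--Young inequality.
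\end{proof}

We have $m_G(v)=e^{-v}m(v)$ and $m_F\le Lm$, so $|\phi_G|\le1+2L\,m(V)$. Part (c) gives
\begin{equation}\label{eq:moment}
\int_{V\ge v}(1+m(V))^4\,dG\le C\br v^Ce^{-v}.
\end{equation}
With $v=-L$, this proves the moment assertion of Theorem \ref{thm:linear}.

\begin{lemma}\label{lem:pilot}
With probability at least $1-Cn^{-10}$, the following holds at every level. On $\R^d$ we have $|\hat p_2-p_2|\la\delta(1+p_2)$. On $E_j$, for multi-indices $\nu$ up to any fixed order,
\begin{gather*}
|\hat p-p|+|\hat V-V|\la\delta,\qquad|\nabla\hat V-\nabla V|\la\delta/b,\\
|\partial^\nu\hat p|+|\partial^\nu\hat V|\la b^{-(|\nu|-2)_+},\qquad|\partial^\nu h_w|\la w^{s-|\nu|}.
\end{gather*}
\end{lemma}

\begin{proof}
Outside a ball of radius $(\log n)^C$ we have $g\le n^{-20}$ and, with the stated probability, $\hat p_2=0$. Let $x$ be inside this ball. Within distance $2b$ of $x$, the function $p_2$ is at most $2p_2(x)$ and has $C^s$ norm $\la p_2(x)$. Taylor's formula and the moment conditions on $K$ then give the asserted bounds for $K_b*p$ in place of $\hat p$, and for $h_w$ with $w<b$.

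Since $(Nb^d)^{-1}=\delta^2$, the variable $b^{|\nu|}\partial^\nu(\hat p_2-K_b*p_2)(x)$ is a centered sum of independent terms bounded by $C\delta^2$, with variance at most $C\delta^2p_2(x)$. Bernstein's inequality on a grid of mesh $n^{-C}$ shows that it is $\la\delta(1+p_2(x))$ throughout the ball. The first component is treated in the same way, using $f\le L$ and $1/n\la1/N$. Finally, $\hat p_2\asymp1$ on $E_j$, so the bounds for $\hat V$ follow by the chain rule.
\end{proof}

On this event, $\Phi_\omega$ and all its derivatives vanish on the segment from $\hat p(x)$ to $p(x)$ unless $x\in E_j$.

\subsection{Estimation of the Fourier Transforms}
Fix a level and $\iota$, and let $q\ge2$. Condition on first folds satisfying Lemma \ref{lem:pilot}, and write $\|\cdot\|_*$ for the conditional root mean square. Let $\mathbb F',\mathbb G'$ be the empirical measures of the folds used for $\hat\mu$. Decompose $\hat\mu-\mu=Z+R$, where
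\[
Z(\omega)=(\mathbb F'-F)\,\partial_1\Phi_\omega(\hat p)+e^j(\mathbb G'-G)\,\partial_2\Phi_\omega(\hat p)
\]
is the error of the linear term.

\begin{proposition}\label{prop}
Let $|\omega|\le2\Omega_j$, and let $c$ be a deterministic function supported in that range. Then
\begin{equation}\label{eq:Z}
\|Z(\omega)\|_*\la N^{-1/2}\br\omega,\qquad\Bigl\|\int cZ\Bigr\|_*\la N^{-1/2}\|\br\omega c\|_2 .
\end{equation}
If moreover $|c|\le\br\omega^{-1-q/2}$, then
\begin{equation}\label{eq:R}
\|R(\omega)\|_*\la N^{4\eps}\rho^{1/2},\qquad\Bigl\|\int cR\Bigr\|_*\la N^{4\eps}\rho .
\end{equation}
\end{proposition}

\begin{proof}
Every $r$th-order partial derivative of $\Phi_\omega$ at $\hat p$ has the form
\begin{equation}\label{eq:form}
e^{i\omega\hat V}\sum_{t=0}^r\omega^t\,\Psi_t(\hat p),
\end{equation}
with fixed smooth functions $\Psi_t$, and is supported in $E_j$. On $E_j$ we have $f\le L$ and $g\le Ce^{-j}$. Thus \eqref{eq:Z} follows from the variance formula for a mean and Lemma \ref{lem:osc}(b).

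Since $\br\omega\delta\le CN^{-\eps}$, the Taylor remainder and the discarded scales $w<1/N$ contribute $\la1/N$ to $R(\omega)$. The number of integrals \eqref{eq:term} and the number of dyadic values $W$ are both $\la1$. It therefore suffices to treat one integral and one $W$. Note that $W\delta\le1$.

\emph{Step 1: localization.}
If $\sigma=1$, then $\tilde a_\omega=a_\omega$, because $|\nabla\hat V|\la1$. Otherwise $|\omega|\ge W/2$. Put $\varrho=N^\eps\sigma$ and $\ell=\min(\varrho,w)$. By Lemma \ref{lem:pilot}, the derivatives of $\nabla\hat V/\varrho$ of order $|\nu|\ge1$ are $\la\ell^{-|\nu|}$. On the support of $a_\omega-\tilde a_\omega$ we have $|\nabla\hat V|\ge\varrho$, so there
\[
\bigl|\partial^\nu(\nabla\hat V/|\nabla\hat V|^2)\bigr|\la\varrho^{-1}\ell^{-|\nu|}.
\]
The amplitude of $(a_\omega-\tilde a_\omega)h_{w_1}\cdots h_{w_r}$ has derivatives $\la(W\delta)^r\ell^{-|\nu|}$. Hence each application of \eqref{eq:ibp} with phase $\hat V$ gains a factor $\la(W\varrho\ell)^{-1}\le N^{-\eps}$. After $\lceil1/\eps\rceil$ applications, we see that localization changes \eqref{eq:term} by $\la1/N$.

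We also have $\delta/b\le\delta^{1/2}\le W^{-1/2}\le\sigma$. So $|\nabla V|\le3N^\eps\sigma$ on the support of $\tilde a_\omega$. By Assumption \ref{a3}, all the weights $\tilde a_\omega$ with the given $W$ are supported in one set of volume $\la N^{4\eps}\sigma^q$.

\emph{Step 2: bias and variance.}
Let $a$ be either $\tilde a_\omega$ or $\int c\,\tilde a_\omega\,d\omega$, integrated over $W\le\br\omega<2W$. The choice between zero and the $U$-statistic is the same throughout this range, and both are linear in the weight. If the integral is estimated by zero, the error is
\[
\la\|a\|_1M\la N^{2\eps}\|a\|_2\,\sigma^{q/2}M .
\]

Otherwise, write each single-observation factor as $h_{w_i}$ plus a centered kernel, and expand the product. This gives one degenerate $U$-statistic for each nonempty set $A\subset\{1,\dots,r\}$ of centered factors. Its variance is at most $Cn^{-|A|}$ times the second moment of its kernel, and removing the centering can only increase that moment. Let $i_0=\max A$. Apply the Cauchy--Schwarz inequality in $x$, with the absolute value of the smoothing kernel in factor $i_0$ as the weight. That kernel has bounded $L^1$ norm. Taking expectations bounds the variance by
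\[
\la\|a\|_2^2\,N^{-1}\prod_{i\in A\setminus\{i_0\}}(Nw_i^d)^{-1}\prod_{i\notin A}w_i^{2s}.
\]
All scales are at most $b$, so $w_i^{2s}\le(Nw_i^d)^{-1}$. If $r\notin A$, we use $w_r^{2s}\le(Nw_{i_0}^d)^{-1}$ for the last factor. The variance is therefore $\la\|a\|_2^2S^2$.

In both cases the root mean square error is $\la N^{2\eps}\|a\|_2\,Q$, where
\[
Q=\min(\sigma^{q/2}M,\ S).
\]
By \eqref{eq:form}, the support bound and Lemma \ref{lem:osc}(b),
\[
\|\tilde a_\omega\|_2\la N^{2\eps}W^r\sigma^{q/2},\qquad
\Bigl\|\int c\,\tilde a_\omega\,d\omega\Bigr\|_2\la N^{2\eps}W^{r-q/2}\min(W^{-1/2},\sigma^{q/2}).
\]
It remains to prove that
\[
T_1:=W^r\sigma^{q/2}Q\le C\rho^{1/2},\qquad
T_2:=W^{r-q/2}\min(W^{-1/2},\sigma^{q/2})\,Q\le C\rho .
\]

\emph{Step 3: elementary bounds.}
Since $w\le\Pi^{1/(r-1)}$, we have $M\le\Pi^{sr/(r-1)}$. Maximizing over $\Pi$ gives
\begin{equation}\label{eq:er}
Q\le\min(M,S)\le N^{-e_r},\qquad e_r=\frac{r^2s}{rD-d}.
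\end{equation}
Here $e_2=4s/(4s+d)$. Also $e_3-e_2\ge s/(2D)$: with $x=d/D\le1$, this is equivalent to $x^2+5x\le6$. We shall use $N^{-e_2}\le\rho$, $\delta^4\le\delta^q\le\rho$ and, from $M\le\delta^{r-1}w^s$,
\begin{equation}\label{eq:T}
T_1\le W^r\sigma^q\delta^{r-1}w^s,\qquad T_2\le W^{r-q/2}\sigma^q\delta^{r-1}w^s .
\end{equation}
There are two cases:
\begin{itemize}
\item[(A)] $W\ge w^{-2}$. Then $\sigma=W^{-1/2}$.
\item[(B)] $W<w^{-2}$. Then $\sigma=\min\{1,(Ww)^{-1}\}$, so $\sigma^u\le(Ww)^{-t}$ for $0\le t\le u$.
\end{itemize}

\emph{Step 4: the bound for $T_1$.}
In case (A), $T_1\le W^{r-q/2}\delta^r\le\delta^{q/2}$, because $r\ge2\ge q/2$. In case (B) with $q=2$, take $t=2$ in \eqref{eq:T} to get $T_1\le W^{r-2}\delta^{r-1}\le\delta$. In case (B) with $q\ge3$, take $t=3\le s$ to get $T_1\le W^{r-3}\delta^{r-1}$. For $r\ge3$ this is at most $\delta^2$. For $r=2$, combine it with $T_1\le W^2N^{-e_2}$ to obtain
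\[
T_1^3\le(\delta/W)^2\,W^2N^{-e_2}\le\rho^{3/2}.
\]

\emph{Step 5: the bound for $T_2$.}
Suppose first that $r<q$. By \eqref{eq:er}, $T_2\le W^{r-(q+1)/2}N^{-e_r}$. For $r=2$ this is at most $N^{-e_2}$. For $r=3$ and $q=4$ it is at most $\delta^{-1/2}N^{-e_3}\le N^{-e_2}$.

If $r\ge q$ in case (A), then $T_2\le W^{r-q}\delta^r\le\delta^q$. If $r>q$ in case (B), take $t=1+q/2\le\min(q,s)$ in \eqref{eq:T}. This gives $T_2\le W^{r-q-1}\delta^{r-1}\le\delta^q$.

There remains $r=q$ in case (B). Put $t=(q-1)/2$. A geometric mean with weights $d/D$ and $2s/D$ eliminates $\Pi$:
\[
T_2\le W^tQ\le\min(w^{-t}M,\ w^{-2t}S)\le\delta^q\,w^{\{(s-t)d-4ts\}/D}.
\]
Since $s\ge3$, the exponent of $w$ is nonnegative whenever $d(1-t/3)\ge4t$. This holds for $q=3,4$ by \eqref{eq:qd}, and for $q=2$ if $d\ge3$. Finally, if $d=q=2$, then $T_2\le W^{1/2}N^{-e_2}\le CN^{3/20-6/7}\le C\rho$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear} and Corollary \ref{cor}}\label{app:linear}
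Fix one permutation of the folds, and condition as in the previous section. Consider a block $(l,j)$ of \eqref{eq:est} without its factor $e^{-j}$. Put $N=N_j$, $\Omega=\Omega_j$ and $\rho=N^{-\gamma_0}$. Since $N_l\ge N/e$, Proposition \ref{prop} applies to both factors with these values, up to constants. Write $\hat\mu_\iota=\mu_\iota+Z_\iota+R_\iota$. The two factors are conditionally independent, and $|\Gamma(\omega)|\la\br\omega^{-1}$.

\emph{Negligible terms.}
We bound in turn all contributions other than $\overline{Z_1}\mu_2+\overline{\mu_1}Z_2$.
\begin{enumerate}
\item By Lemma \ref{lem:osc}(a), the frequencies $|\omega|>\Omega$ contribute $\la\Omega^{-q}\le N^{4\eps}\rho$ to \eqref{eq:fourier}.
\item The terms $\overline{R_1}\mu_2$ and $\overline{\mu_1}R_2$ contribute $\la N^{4\eps}\rho$, by Lemma \ref{lem:osc}(a) and the second bound in \eqref{eq:R}.
\item The term $\overline{R_1}R_2$ contributes $\la N^{8\eps}\rho$, by independence and the first bound in \eqref{eq:R}.
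\item For $\overline{Z_1}(Z_2+R_2)$, condition on the second factor and use \eqref{eq:Z}. The contribution is
\[
\la N^{-1/2}\Bigl(\int_{-\Omega}^\Omega\|Z_2+R_2\|_*^2\Bigr)^{1/2}
\la\frac{\Omega^{3/2}}N+N^{4\eps}\Bigl(\frac{\Omega\rho}N\Bigr)^{1/2}\la N^{4\eps}\rho,
\]
because $\Omega\le N^{3/10}$ and $\rho\ge N^{-11/20}$. The term $\overline{R_1}Z_2$ is bounded in the same way.
\end{enumerate}

\emph{The linear terms.}
Let $Z^0$ be defined like $Z$, with $p$ in place of $\hat p$. The coefficients of $\overline{Z_1}$ and $Z_2$ satisfy $|c|\la\br\omega^{-2}\log(2+|\omega|)$. Write $\nabla\Phi_\omega(\hat p)-\nabla\Phi_\omega(p)$ as an integral of second derivatives along the segment, and apply Lemma \ref{lem:osc}(b). This shows that replacing $Z$ by $Z^0$ costs
\[
\la N^{-1/2}\delta\,\|\br\omega^2c\|_{L^2[-\Omega,\Omega]}\la(N\Omega)^{-1/2}.
\]
Applying the same lemma on dyadic ranges shows that extending the integral of $cZ^0$ to all $\omega$, as an $L^2$ limit, also costs $\la(N\Omega)^{-1/2}$. This is at most $N^\eps\rho$. The claim is clear if $\gamma_0\le1/2$; otherwise $d<4s$ and $\zeta+\eps>1/6$.

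Restore the factor $e^{-j}$. Since $e^{-j}N_j^{-\gamma_0+8\eps}\la n^{-\gamma_0+8\eps}$ and there are $O(\log^2n)$ blocks, all errors so far sum to $\la n^{-\gamma_0+8\eps}$. The omitted blocks $j>j^*$ contribute $\la n^{-3/4}$ by \eqref{eq:tail}.

For $\psi(u)=\chi(u-l)e^{i\omega u}$ and $\psi(u)=\chi(u-j)e^{i\omega u}$, respectively, differentiation of $\Phi_\omega$ gives
\[
Z_1^0=(\mathbb F'-F)\psi(V)-(\mathbb G'-G)\frac{f\psi'(V)}g,\qquad
e^{-j}Z_2^0=(\mathbb G''-G)(\psi-\psi')(V).
\]
Here one prime on an empirical measure marks the second fold and two primes the third. Both expressions are linear in $\psi$. Let $\chi^*(v)=\sum_{j\le j^*}\chi(v-j)$. By Fourier inversion, integration against the coefficients and summation over blocks yield the same two expressions with
\[
\psi(u)=\int_u^\infty\chi^*m_G\qquad\text{and}\qquad\psi(u)=\chi^*(u)\int_{-\infty}^um_F,
\]
respectively. By \eqref{eq:tail} and \eqref{eq:moment}, replacing $\chi^*$ by one costs $\la n^{-1/2}e^{-j^*/2}\le n^{-7/8}$. Averaging over the three permutations then gives exactly
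\[
\Lambda=(\mathbb F-F)\phi_F+(\mathbb G-G)\phi_G .
\]
Truncation to $[-1,2]$ adds at most $|\Lambda|\mathbf 1\{|\Lambda|>1\}$ to the error, and this has root mean square at most $(E\Lambda^4)^{1/2}\le C/n$. The exceptional events of Lemma \ref{lem:pilot} contribute $O(1/n)$ by the Cauchy--Schwarz inequality. This proves the expansion, and asymptotic normality follows.

\emph{Efficiency.}
Let the critical points of $g$ be finite in number and nondegenerate. Consider $f(1+u_1/\sqrt n)$ and $g(1+u_2/\sqrt n)$, with centered scores $u_1,u_2\in C_c^\infty$. These pairs lie in $\mathcal P$ for a larger $L$. Let $\J_n$ be their index. By Le Cam's third lemma, under them $\sqrt n(\hat\J-\J)$ is asymptotically normal with mean
\[
\Delta=\int\phi_Fu_1\,dF+\int\phi_Gu_2\,dG .
\]
By the uniform expansion, $\sqrt n(\hat\J-\J_n)$ has bounded second moment and mean tending to zero. Hence $\sqrt n(\J_n-\J)\to\Delta$, so $\hat\J$ is regular and $(\phi_F,\phi_G)$ is a gradient. The scores are dense among centered square integrable functions, so the centered gradient is the efficient one (van der Vaart, 1998, Section 25.3). \qed

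\medskip
\emph{Proof of the corollary.}
Assumption \ref{a2} implies Assumption \ref{a1} with a larger $L$. By Theorem \ref{thm:linear}, each $\hat\theta^{(u)}-\theta$ is a linear statistic plus a remainder whose root mean square is $O((n_\bullet/B)^{-\gamma_0+9\eps})=o(n_\bullet^{-1/2})$. The central limit theorem applies to the average of the linear parts.

Multiplied by $(n_\bullet/B)^{1/2}$, the $B$ linear parts are independent and identically distributed, with bounded fourth moments and covariance tending to $\Sigma$. Chebyshev's inequality gives $\hat\Sigma\to\Sigma$. Finally, $\Sigma_{ii}>0$. Indeed, any sample $i'\ne i$ enters $\bar\theta_i$ through a nonconstant continuous function $\phi_F$, and its density is positive. The coverage statement follows from Slutsky's lemma. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}
From now on $q$ has its original meaning.

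\emph{Upper bounds.}
For $q\ge2$ they follow from Theorem \ref{thm:linear}. For $q=1$, let $\hat g$ be the pilot at level $0$. By Lemma \ref{lem:pilot}, $\|\hat g-g\|_\infty\le\tau:=(\log n)^Cn^{-s/D}$ outside a negligible event. Use the proportion of pairs from the remaining folds with $\hat g(Y)\le\hat g(X)$. Its conditional variance is $O(1/n)$, and its conditional bias is at most $P(|g(X)-g(Y)|\le2\tau)$.

By \eqref{eq:tail}, $P(g(Y)\le4\tau)\la\tau$. On the rest of the event, $|V(X)-V(Y)|\le4\tau/g(Y)\le1$. Insert the weights $\chi(V(X)-l)\chi(V(Y)-j)$; only $O(\log n)$ pairs $(l,j)$ occur. Esseen's inequality states that $\nu[-t,t]\le Ct\int_{-1/t}^{1/t}|\hat\nu|$ for any finite measure $\nu$. With $t=4e^{j+1}\tau$, it and Lemma \ref{lem:osc}(a) bound each contribution by
\[
\la e^{-j}\,t\int_{-1/t}^{1/t}\br\omega^{-1}d\omega\la\tau .
\]
Hence $\mathcal R_n\la n^{-s/D}$.

\emph{A submodel for the lower bounds.}
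Let $S_+$ and $S_-$ be distant translates of the unit sphere of $\R^{d-q+1}\times\{0\}$, so that both have codimension $q$. Choose a smooth positive density $g_0$ with Gaussian tails such that, for some $c_0,c_1>0$,
\[
g_0=c_0\mp c_1\operatorname{dist}(\cdot,S_\pm)^2\quad\text{in tubes around }S_\pm,
\]
and such that its other critical points are finite in number and nondegenerate. To obtain it, start from any smooth positive function with these local forms and tails. Add a small generic linear function multiplied by a cutoff that equals one near the remaining compact critical set. Sard's theorem gives nondegeneracy. Then normalize. Thus $g_0$ has a ridge and a valley of equal height.

Fix a smooth density $f$, supported in the tube around $S_+$ and equal to a positive constant near $S_+$. Put $\psi(u)=u\,F(g_0\ge u)$. Whenever $g=g_0$ on the support of $f$,
\[
\J(F,G)=\int\psi(g(y))\,dy .
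\]
The function $\psi$ is smooth on $(0,c_0)$, equals $u$ for small $u$, and vanishes on $[c_0,\infty)$. Moreover $\psi(c_0-t)\sim c_2t^{q/2}$ as $t\downarrow0$, with $c_2>0$.

We use densities $g_\xi=g_0+\sum_{i\le I}\xi_i\varphi_i$, where $|\xi_i|\le1$ and the $\varphi_i$ have integral zero and disjoint supports. We may give the statistician a Poisson process with intensity $2ng_\xi$, since it contains $n$ points with probability tending to one. Let $\ell_{i,\xi}$ be the likelihood ratio against $g_0$ on the support of $\varphi_i$. Then
\begin{equation}\label{eq:lr}
E_0[\ell_{i,\xi}\,\ell_{i,\xi'}]=e^{\xi\xi'\kappa_i},\qquad\kappa_i=2n\int\varphi_i^2/g_0 .
\end{equation}
We apply the usual testing argument. Suppose that two priors give mixtures at total variation distance at most $1/2$, and that the values of $\J$ under them lie, with probability tending to one, in sets at distance $\Delta_n$. Then $\mathcal R_n\ge\Delta_n/C$.

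\emph{The exponent $1/2$.}
The function $\psi$ is not affine on $(0,c_0)$, and $g_0$ takes all values in this interval outside the tubes. So there is a closed ball $U$ outside the tubes on which $0<g_0<c_0$, $\nabla g_0\ne0$ and $\psi''(g_0)\ne0$. Since $\psi'(g_0)$ is not constant on $U$, there is $\varphi\in C_c^\infty(U)$ with $\int\varphi=0$ and $\int\psi'(g_0)\varphi\ne0$. Comparing $g_0$ with $g_0+tn^{-1/2}\varphi$ for a small fixed $t$ gives $\mathcal R_n\ge n^{-1/2}/C$.

\emph{The exponent $4s/(4s+d)$.}
We may assume $d\ge4s$. Place in $U$ a number $I\asymp\beta^{-d}$ of separated translates of $\beta^s\varphi(\cdot/\beta)$, where $\varphi\ne0$ is a fixed smooth bump with integral zero. The $C^s$ norm of the perturbation is bounded and no critical points are created, so $(f,g_\xi)\in\mathcal P$.

Compare $g_0$ with independent random signs $\xi_i$. By \eqref{eq:lr}, the $\chi^2$ divergence is
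\[
\prod_i\cosh\kappa_i-1\le\exp(Cn^2\beta^{4s+d})-1,
\]
which is small if $\beta$ is a small multiple of $n^{-2/(4s+d)}$. In the Taylor expansion of $\int\psi(g_\xi)$, the linear term is centered, with standard deviation $O(\beta^{s+d/2})=o(\beta^{2s})$. The quadratic term is deterministic and has exact order $\beta^{2s}$. The remainder is $O(\beta^{3s})$. Hence $\mathcal R_n\ge n^{-4s/(4s+d)}/C$.

\emph{The exponent $qs/D$.}
Near $S_-$ use tubular coordinates $(y,z)\in S_-\times\R^q$. In them $g_0=c_0+c_1|z|^2$, and the volume element is $(1+z_1)^{d-q}\,dy\,dz$. Let $\beta=n^{-(1+\eps)/D}$ and
\[
\varphi_i(y,z)=\beta^s\,\alpha_i(y)\,\vartheta(z/\beta)\,(1+z_1)^{q-d}.
\]
Here $\vartheta\in C_c^\infty(\R^q)$ has integral zero and equals one near the origin. The $\alpha_i\ge0$ are $I\asymp\beta^{q-d}$ congruent, separated smooth bumps on $S_-$, of height one and width $\beta$. If $q=d$, take $I=1$ and let $\alpha_1$ be the indicator of one of the two points of $S_-$.

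The $C^s$ norm of the perturbation is again bounded. Also, the Hessian of $g_\xi$ in $z$ differs from $2c_1$ times the identity by $O(\beta^{s-2})$. For each $y$, the set $\{z:|\nabla_zg_\xi|\le t\}$ therefore has diameter $O(t)$ and volume $O(t^q)$. So Assumption \ref{a3} holds, and $(f,g_\xi)\in\mathcal P$.

In this tube, $\psi(g_\xi)\ne0$ requires $g_\xi<c_0$. This forces $|z|^2\le C\beta^s=o(\beta^2)$, where $\vartheta(z/\beta)=1$. The integral $\int(t-c_1|z|^2)_+^{q/2}dz$ is a positive constant times $t_+^q$. Consequently, uniformly in $\xi$,
\[
\int\psi(g_\xi)-\int\psi(g_0)=(1+o(1))\,A_\beta\,\beta^{qs}\,\frac1I\sum_{i\le I}(-\xi_i)_+^q,
\]
where $A_\beta\asymp1$ does not depend on $\xi$. Furthermore $\kappa_i\le Cn\beta^D=Cn^{-\eps}$.

If $q=d$, compare $\xi_1=0$ with $\xi_1=-1$. If $q<d$, fix an integer $r>4/\eps$. The function $(-\xi)_+^q$ is not a polynomial on $[-1,1]$, so one of its divided differences of order $r$ is nonzero. The normalized positive and negative parts of the coefficients are probability measures $\pi_0,\pi_1$. They have equal moments up to order $r-1$ and different means of $(-\xi)_+^q$.

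Draw the $\xi_i$ independently from $\pi_0$ or from $\pi_1$. Expanding the exponential in \eqref{eq:lr} gives
\[
E_0\Bigl(\int\ell_{i,\xi}\,d(\pi_0-\pi_1)(\xi)\Bigr)^2\le4\sum_{t\ge r}\frac{\kappa_i^t}{t!}\le Cn^{-r\eps}.
\]
The two mixtures are thus at total variation distance at most $CIn^{-r\eps/2}$, which tends to zero because $I\le Cn^2$. By the law of large numbers, the values of $\J$ under the two priors are separated by $\beta^{qs}/C$ with probability tending to one.

In both cases $\mathcal R_n\ge n^{-(1+\eps)qs/D}/C$. Since $\eps>0$ is arbitrary, the three lower bounds match the upper bound. \qed

\end{document}
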